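# Progressive Coordinate Cutting: Optimal Extension of One-Dimensional Routines to Nonsmooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salgia, Zhao and Vakili showed that any one-dimensional stochastic optimization routine with error $Cn^{-p}$ extends to $d$ dimensions with regret $O(T^{1-p}\log^pT)$, provided the objective is strongly convex and its nonsmooth part is separable. We give an extension that needs neither smoothness nor separability and works on every convex body. For $p<1$ its regret is $O(Cd^{1+p}T^{1-p})$ plus a term independent of $T$. The leading term has no logarithm, condition number or Lipschitz constant, and it is minimax optimal in $C$, $d$ and $T$. For $p=1$ the regret is $O(\log T)$. In expectation the algorithm visits only $O(\log T)$ distinct points and changes coordinate $O(\log T\log\log T)$ times. Logarithmic regret requires $\Omega(\log T)$ such changes.

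## 1 Introduction

### 1.1 Stochastic Convex Optimization

Consider minimizing an unknown convex function
$$f(x)=\mathbb E_\xi[F(x;\xi)]$$
over a convex set $\mathcal X\subset\mathbb R^d$. In round $t$ the learner plays a point $x_t$ and observes a noisy partial derivative at $x_t$ along one coordinate of its choice. Its regret relative to the minimizer $x^*$ is
$$R(T)=\mathbb E\sum_{t=1}^T\big(f(x_t)-f(x^*)\big).$$
When the coordinates are held by different machines, every change of coordinate costs a message. We therefore also want these changes to be rare.

### 1.2 From Coordinate Minimization to Coordinate Cutting

The Progressive Coordinate Minimization (PCM) framework of Salgia, Zhao and Vakili [1] runs a given low-dimensional routine along random coordinates, with geometrically increasing precision. Their Theorem 1 concerns a routine with error $O(n^{-p})$ and an objective $f=\psi+\phi$, where $\psi$ is $\alpha$-strongly convex and $\beta$-smooth and $\phi$ is convex and separable. It gives regret $O(T^{1-p}\log^pT)$, with a constant depending on $d$ and $\beta/\alpha$.

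Coordinate minimization needs a structural assumption of this kind. For $f(x)=|x_1-x_2|+\|x\|^2/4$ on $[-1,1]^2$, every diagonal point is optimal in each coordinate, so even exact coordinate minimization stalls.

We use the routine differently. It minimizes a one-dimensional *quadratic model* of $f$ in each coordinate, while the played point stays fixed. Together, the $d$ outputs define a soft cut of a log-concave distribution on $\mathcal X$, and this distribution supplies the next point.

### 1.3 Main Results

We call the resulting framework Progressive Coordinate Cutting (PCC). It uses the same feedback as PCM and accepts the same one-dimensional routines. Our Theorem 1 strengthens Theorem 1 of [1] in three ways.

- **Function class.** It covers every strongly convex function with bounded subgradients, on any convex body. The routine needs no termination rule.
- **Regret order.** For $p<1$ the factor $\log^pT$ is removed.
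- **Leading constant.** For $p<1$ the leading term is $Cd^{1+p}T^{1-p}$. Theorem 2 shows that no algorithm improves on this, even for separable quadratics. For noise of variance $\sigma^2$ the leading term is $d^2\sigma^2\alpha^{-1}\log T$, which is also optimal.

Thus coupling between coordinates, nonsmoothness and poor conditioning have no effect on the leading order of the regret, even when the number of switches is almost logarithmic. These are bounds on regret and communication. PCC requires much more computation than PCM (Sec. 6).

### 1.4 Related Work

Stochastic coordinate descent handles nonsmooth objectives but switches a linear number of times. With subgradients bounded by $L$, the analysis of [2] gives it regret $O(d(L^2+d\sigma^2)\alpha^{-1}\log T)$. Our bound removes $L$ from the coefficient of $\log T$. Gradient clipping gives the optimal exponent under heavy tails [3], and also moves in every round. The CEAL algorithm [4] attains logarithmic regret with logarithmic communication, assuming a smooth objective and sub-Gaussian full gradients. Our steepness test is related to its norm estimation routine.

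Cutting at a centroid goes back to Levin and Newman [5]. Marsden, O'Carroll, Sidford and Zhang [6] give a stochastic cutting-plane method that is optimal up to logarithms under isotropic noise. We use their observation that a cut needs to be accurate only in the direction of the comparator. The report [7] weakens their tail assumption using exact centroids. Both works bound the error of a final output, whereas regret charges every query.

Several other ingredients have precedents. Updating a log-concave density at its centroid appears in continuous exponential weights [2] and in the corruption-robust algorithms of Paes Leme, Podimata and Schneider [8]. Multilevel debiasing is taken from Blanchet and Glynn [9]; Asi et al. [10] applied it to black-box optimizers. Our lower bounds use standard techniques, and related bounds appear in [3, 11, 12]. To our knowledge, the extension theorem is new, as is the argument that makes the cuts pay for the regret of their own queries.

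## 2 Problem Formulation

### 2.1 The Objective Function and the Noise

The domain $\mathcal X$ is convex and compact, with nonempty interior and diameter $D$. There is a measurable subgradient selection $g$ such that, for all $x,u\in\mathcal X$,
$$f(u)\ge f(x)+\langle g(x),u-x\rangle+\frac\alpha2\|u-x\|^2,\qquad \|g(x)\|\le L. \tag{1}$$
Both routines analyzed in [1] also assume a gradient bound. Write $\Delta(x)=f(x)-f(x^*)$. By (1), $f$ is $L$-Lipschitz, $\Delta\le LD$, and $\alpha D\le2L$.

In round $t$ the learner chooses $(x_t,i_t)$ and observes $G_{i_t}(x_t;\xi_t)$. The $\xi_t$ are i.i.d., and $\mathbb E\,G_i(x;\xi)=g_i(x)$. The noise is otherwise restricted only through the guarantee of the routine.

### 2.2 Consistency and Switching Measures

**Definition 1.** Let $p\in(0,1]$ and $C>0$. A one-dimensional routine $\upsilon$ is *$(p,C)$-consistent* if the following holds for all $|a|\le L$, $x\in\mathcal X$ and $i\le d$. Run $\upsilon$ on
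$$\varphi_a(y)=\tfrac\alpha2y^2+ay,\qquad |y|\le L/\alpha,$$
with i.i.d. gradient noise distributed as $G_i(x;\xi)-g_i(x)$. Then its output $y_n$ after $n\ge3$ observations satisfies
$$\mathbb E\,\varphi_a(y_n)-\min\varphi_a\le Cn^{-p}.$$

These quadratics belong to the class considered in [1]. A routine that is $p$-consistent in the sense of [1] for the noise model (or efficient, when $p=1$) therefore satisfies Definition 1 for some $C$.

Let $S(T)$ be the expected number of rounds $t\le T$ with $i_t\ne i_{t-1}$. Let $P(T)$ be the expected number of distinct points among $x_1,\dots,x_T$. The symbol $\lesssim$ hides a factor that depends only on $p$. For a positive definite matrix $\Sigma$, put $\|z\|_\Sigma^2=z^\top\Sigma z$.

## 3 Progressive Coordinate Cutting

### 3.1 The General Structure of PCC

PCC maintains a convex function $U$ on $\mathcal X$ and a *clock* $k$ that determines the current precision. Its fixed parameters are
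$$A=4\cdot10^4,\qquad \Lambda=1+(1-p)\log d,\qquad K=\lceil A^4d\Lambda^2\rceil,$$
$$\eta=\sqrt{d\Lambda/K},\qquad \gamma=A\eta,\qquad \rho=\frac1{A^2\Lambda},\qquad \zeta=\frac\eta{\sqrt d}.$$
We have not optimized the constants. The noise scale $s$ is given by
$$s^2=28\alpha C\Gamma^2,\qquad \Gamma=\begin{cases}4/(1-p),&p<1,\\ \lceil\log_2K\rceil,&p=1.\end{cases}$$
Set $N_0=\min\{1,(ds^2/(\alpha LD))^{1/p}\}$. At clock value $k$, let
$$N_k=N_0(1+1/K)^k,\qquad n_k=N_k/K,\qquad v_k=s^2N_k^{1-p},$$
$$\tau_k=\frac{v_k}{\alpha\Lambda},\qquad \theta_k=40\eta\tau_k.$$
We omit the index $k$ when it is clear. The algorithm calls two components, a gradient estimator $\mathrm{Batch}$ and a steepness test, which are defined in Sec. 3.2.

**Algorithm 1 (PCC).** Choose $x_0\in\mathcal X$. Set $k=0$ and $U(u)=\frac{\alpha N_0}8\|u-x_0\|^2$. Repeat the following *iteration*.

1. Let $\mu$ be the distribution on $\mathcal X$ with density proportional to $e^{-U/\tau}$. Let $\bar x$ and $\Sigma$ be its mean and covariance. Draw $\tilde u\sim\mu$ and set $x=\bar x+\zeta(\tilde u-\bar x)$.
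2. Run the steepness test at $x$. It returns a weight $w\in(0,n]$ and a verdict, *flat* or *steep*.
3. Toss a fair coin.
   - On heads, make a **cut**. Draw $Y=\mathrm{Batch}(x,w)$ and $\chi\sim\mathrm{Bernoulli}(\rho)$. If $\chi=1$, also draw $Y'=\mathrm{Batch}(x,w/\rho)$. Add to $U$ the function
   $$\ell(u)=w\langle Y,u-x\rangle+\frac{\chi\gamma w}{\rho}\,|\langle Y',u-x\rangle|.$$
   - On tails with a flat verdict, make a **tick**. Add $\frac{\alpha n}8\|u-x\|^2$ to $U$ and increase $k$ by one.
   - Otherwise, change nothing.

Every round of an iteration plays the same point $x$. The horizon is never used.

The analysis also uses
$$q_k=\frac{dv_k}{\alpha K},\qquad \lambda_k=\frac{\alpha N_k}4,\qquad \epsilon_k=\frac{ds^2}{\alpha}N_k^{-p}.$$
Here $q_k$ is the regret budget of one iteration, up to a factor $d$, and $\epsilon_k$ is the target precision. Note that $\epsilon_0\ge LD$. Since $N_{k+1}=N_k+n_k$, the function $U$ is $\lambda_k$-strongly convex at clock $k$. The definitions give $\eta\le A^{-2}$, $\gamma\le1/4$, $1/\rho\le K$, and
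$$q=\eta^2\tau=n\epsilon,\qquad \theta^2=1600\,q\tau,\qquad dvn=4q\lambda,\qquad \gamma^2\rho v=\frac{dv}K=\alpha q. \tag{2}$$

### 3.2 Design of the Constituent Components

**The estimator.** Fix $x$ and a coordinate $i$. Whenever $\upsilon$ requests a gradient at $y$, play $(x,i)$ and pass it $\alpha y+G_i(x;\xi)$. This runs $\upsilon$ on $\varphi_{g_i(x)}$. For real $m>0$, let $Z(m)$ be $-\alpha$ times the output after $3\lceil m\rceil$ rounds. Since $\varphi_a(y)-\min\varphi_a=(\alpha y+a)^2/(2\alpha)$,
$$\mathbb E\,(Z(m)-g_i(x))^2\le2\alpha Cm^{-p}. \tag{3}$$

All of this error could be bias, so we apply a multilevel correction. For $0<m\le N$, put
$$M=\min\{Km,N\},\qquad l^*=\lceil\log_2(M/m)\rceil,\qquad \pi_l=2^{-l-(l^*-l)(1-p)/2}/\Gamma.$$
The procedure $\mathrm{Batch}(x,m)$ computes, for $i=1,\dots,d$ in turn,
$$Y_i=Z(m)+\sum_{l=1}^{l^*}\frac{\chi_l}{\pi_l}\big(Z(2^lm)-Z(2^{l-1}m)\big),\qquad \chi_l\sim\mathrm{Bernoulli}(\pi_l).$$
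All coins and all runs of $\upsilon$ are independent. Runs multiplied by zero are not executed.

**Lemma 1.** *$\mathrm{Batch}(x,m)$ makes at most $d$ switches. It uses at least $3dm$ rounds, and at most $9d(m+1)$ rounds in expectation. The coordinates of its output are independent and satisfy*
$$\mathbb E(Y_i-g_i(x))^2\le\frac vm,\qquad (\mathbb EY_i-g_i(x))^2\le\frac v{\min\{Km,N\}}.$$

**The steepness test.** This test prevents a long stay at a point whose gradient is large in the geometry of $\mu$. Let $m_0=n$ and $m_j=n2^{-(3/2)^j}$ for $j\ge1$. Let $I$ be the first $j\ge1$ with $m_j\le1$.

For $j=I,I-1,\dots,1$, draw $Y^{(j)}=\mathrm{Batch}(x,m_j)$. If $m_{j-1}\|Y^{(j)}\|_\Sigma>\theta$, stop with the verdict *steep* and the weight
$$w=\begin{cases}\theta/\|Y^{(j)}\|_\Sigma,&j=I,\\ \max\{m_j,\ \theta/\|Y^{(j)}\|_\Sigma\},&j<I.\end{cases}$$
If this never happens, return *flat* and $w=n$.

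**Lemma 2.** *Condition on the past and on $x$, and write $g=g(x)$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi^2\le20q\lambda$ such that:*

- *(a) $wg=y+z$ for some $y,z$ with $\|y\|_\Sigma\le\theta$ and $\|z\|\le\Xi$.*
- *(b) If the verdict is steep, then $w\|g\|_\Sigma\ge\theta-\sqrt{\tau/\lambda}\,\Xi$.*
- *(c) The batches drawn by the test satisfy $\sum_j(m_j+1)\le2+5w$.*

Both lemmas are proved in Appendix B.

## 4 The Optimal Extension

**Theorem 1.** *Let $f$ satisfy (1), and let $\upsilon$ be any $(p,C)$-consistent routine. Put $h=\log(2d(1+L/s))$. For every $T\ge1$, PCC satisfies*
$$R(T)\lesssim d^2\Lambda^2LDh+\begin{cases}C\,d^{1+p}\,T^{1-p},&p<1,\\ C\,d^2\log^2(2d)\,(\log T+h),&p=1,\end{cases}$$
*and*
$$P(T)\lesssim d\Lambda^2(\log T+h),\qquad S(T)\lesssim d^2\Lambda^2(\log T+h)\log\log(T+16).$$

An iteration lasts $O(d(1+w))$ rounds on average. The regret is therefore governed by $\sum w\Delta(x)$, and the switches by the number of iterations. One potential controls both quantities.

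Fix an integer $J\ge1$, which is used only in the analysis. Let $\nu$ be the uniform distribution on $B=\{u\in\mathcal X:\Delta(u)\le\epsilon_J\}$, and define
$$\Phi=\tau\,\mathrm{KL}(\nu\|\mu)=\int U\,d\nu+\tau\log\frac{\int_{\mathcal X}e^{-U/\tau}}{\operatorname{vol}B}\ \ge0. \tag{4}$$

*Proof outline.* The proof rests on two lemmas.

**Lemma 3.** *There is an absolute constant $c$ such that, conditionally on the past, an iteration begun at clock $k<J$ changes $\Phi$ to a value $\Phi'$ with*
$$\mathbb E[\Phi'-\Phi]\le-\frac16\,\mathbb E[w\Delta(x)]-\frac{q_k}2+c\,q_k\Big(1+(1-p)\frac{J-k}K\Big)\mathbb P(\text{tick}).$$

**Lemma 4.** *The expected number of iterations begun at clock values below $J$ is $\lesssim K+J$. Summing over these iterations,*
$$\mathbb E\sum w\Delta(x)\lesssim\frac{ds^2}\alpha\cdot\begin{cases}N_J^{1-p},&p<1,\\1+J/K,&p=1.\end{cases}$$

Each part of the algorithm has a role in Lemma 3. The linear part of a cut pays for the regret incurred at $x$. The absolute-value part lowers the potential at steep points, which limits how many of them are visited. The random choice of $x$ controls the cost of raising $\tau$: if $\mu$ is much wider than $B$, then $\Delta(x)$ is likely to be large, and the linear part pays for this cost as well. The last effect is what avoids a factor $\log T$ when $p<1$. Appendix A gives the complete proofs. ∎

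## 5 Two Noise Models

### 5.1 Finite Variance

Suppose the noise in each coordinate has variance at most $\sigma^2$. Take $p=1$ and $s=\sigma$, and let $\mathrm{Batch}(x,m)$ average $3\lceil m\rceil$ observations per coordinate. The conclusions of Lemma 1 then hold directly, and they are all that the proof of Theorem 1 uses about the estimator. That proof gives
$$R(T)\lesssim\frac{d^2\sigma^2}\alpha(\log T+h)+d^2LDh,\qquad P(T)\lesssim d(\log T+h). \tag{5}$$

### 5.2 Heavy Tails

**Lemma 5.** *Suppose $\mathbb E|G_i(x;\xi)-g_i(x)|^b\le\sigma^b$ for all $x$ and $i$, where $b\in(1,2)$. Then there is a $(p,C)$-consistent routine with $p=2-2/b$ and $C\lesssim\sigma^2/\alpha$.*

With this routine, the leading term in Theorem 1 is $\sigma^2\alpha^{-1}d^{1+p}T^{1-p}$.

### 5.3 Optimality

**Theorem 2.** *Let $\mathcal X=[-1,1]^d$ and $f_a(x)=\frac\alpha2\|x-a\|^2$ for $a\in\mathcal X$. The following hold for every algorithm.*

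*(a) Let $b\in(1,2)$ and $p=2-2/b$. For all sufficiently large $T$, some $f_a$ and some noise satisfying the assumption of Lemma 5 give*
$$R(T)\ge\frac{\sigma^2}{32\alpha}d^{1+p}T^{1-p}.$$

*(b) Under $\mathcal N(0,\sigma^2)$ noise, for every $T$ some $f_a$ gives*
$$R(T)\ge\frac{d^2\sigma^2}{2\alpha}\log\Big(1+\frac{\alpha^2T}{\pi^2d\sigma^2}\Big).$$

*(c) Let $d\ge2$ and $\alpha=1$, with $\mathcal N(0,1)$ noise. If $\sup_aR(T)=O(\log T)$, then $\sup_aS(T)=\Omega(\log T)$.*

Hence the leading term in Theorem 1 is optimal for every $p<1$, and so is the leading term in (5). For logarithmic regret, the dependence of $S(T)$ on $T$ is optimal up to the factor $\log\log T$. Lemma 5 and Theorem 2 are proved in Appendix C.

## 6 Discussions

**Distributed computing.** Within a batch, the machine holding coordinate $i$ runs $\upsilon$ locally and reports one number. The $d$ machines can work in parallel. The proof of Theorem 1 shows that the expected number of batches is $O(d\Lambda^2(\log T+h)\log\log(T+16))$.

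**Limitations.** We treat the mean, covariance and samples of $\mu$ as exactly computable. They require no observations, but we make no claim about running time. PCC also shifts the gradients passed to the routine, so it relies on the first-order feedback specified in [1]. On its smaller function class, PCM makes $O(\log T)$ switches. We do not know whether our additional $\log\log T$ is necessary, whether $d^2$ is the right order for the switches, or whether the factor $\log^2(2d)$ is needed for an arbitrary routine with $p=1$.

## References

[1] S. Salgia, Q. Zhao, S. Vakili. Stochastic coordinate minimization with progressive precision for stochastic convex optimization. arXiv:2003.05482, 2020.

[2] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.

[3] J. Zhang et al. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

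[4] S. Salgia, T. Gabay, Q. Zhao, K. Cohen. A communication-efficient adaptive algorithm for federated learning under cumulative regret. arXiv:2301.08869, 2023.

[5] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Doklady*, 1965. D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM* 12, 1965.

[6] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

[7] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

[8] R. Paes Leme, C. Podimata, J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528, 2022.

[9] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

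[10] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.

[11] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979, 2021.

[12] E. Hazan, S. Kale. Beyond the regret minimization barrier. *JMLR* 15, 2014.

[13] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[14] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis* 22, 1976.

[15] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

[16] R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli* 1, 1995.

## Appendix A: Proof of Theorem 1

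We deduce the theorem from Lemmas 1, 2 and 4, and then prove Lemmas 3 and 4.

**The horizon.** A flat test draws a batch of size $m_1$, so it takes at least $3dm_1\ge dn$ rounds. At least $d\sum_{k<J}n_k=d(N_J-N_0)$ rounds therefore pass before the clock reaches $J$.

Let $J$ be the least index with $d(N_J-N_0)\ge T$. The first $T$ rounds all belong to iterations begun at clock values below $J$. Minimality gives $N_J\le2(1+T/d)$. Since $\alpha D\le2L$, we have $\log(1/N_0)\lesssim h$. Since $(1+1/K)^K\ge2$,
$$J\le K\log_2(N_J/N_0)\lesssim K(\log T+h).$$

**Points and switches.** By Lemma 4, the expected number of these iterations is $\lesssim K(\log T+h)$. Each iteration plays one point and draws at most $I+2\lesssim\log\log(T+16)$ batches. Each batch makes at most $d$ switches. As $K\lesssim d\Lambda^2$, the bounds on $P(T)$ and $S(T)$ follow.

**Regret.** Whether a batch is drawn, and with what size, is decided before it starts. By Lemmas 1 and 2(c), the expected length of an iteration, given the past and $x$, is at most
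$$9d\,\mathbb E\big[(2+5w)+(w+1)+\rho(w/\rho+1)\big]\lesssim d(1+\mathbb Ew).$$

Call an iteration *late* if $n\ge(1+L/s)^2$. In a late iteration $v\ge s^2$, and a flat verdict gives $w=n\ge1$. Given the past and $x$, the event $\Xi^2\le100q\lambda$ has probability at least $4/5$. On this event, a steep verdict gives $w\|g\|_\Sigma\ge30\sqrt{q\tau}$ by Lemma 2(b). By (6) below, $\|g\|_\Sigma\le L\sqrt{\tau/\lambda}$, so
$$w\ge30\sqrt{q\lambda}/L=15\sqrt{dvn}/L\ge1.$$
Thus $\mathbb Ew\ge4/5$, and a late iteration has conditional expected length $\lesssim d\,\mathbb Ew$.

Every iteration is late once the clock reaches some $J_0\lesssim K\log(2K(1+L/s)^2/N_0)\lesssim Kh$. Lemma 4, applied with $J_0$, bounds the expected number of earlier iterations by $\lesssim Kh$. Using $0\le\Delta\le LD$, we obtain
$$R(T)\lesssim d\,\mathbb E\sum w\Delta(x)+dLD\cdot Kh,$$
where the sum is over iterations begun at clock values below $J$.

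We now apply Lemma 4 to the first term. For $p=1$ it is $\lesssim d^2s^2\alpha^{-1}(\log T+h)$. For $p<1$ and $T\ge d$ we have $N_J\le4T/d$, so it is $\lesssim s^2\alpha^{-1}d^{1+p}T^{1-p}$. For $T<d$, the trivial bound $R(T)\le dLD$ suffices. Substituting $s^2=28\alpha C\Gamma^2$ proves the theorem. ∎

### Facts on Log-Concave Distributions

If a density on a convex set is proportional to $e^{-W}$ with $W$ $\kappa$-strongly convex, then its covariance is at most $\kappa^{-1}\mathrm{Id}$ [14]. This applies to $\mu$ and to all its exponential tilts, with $\kappa=\lambda/\tau$. The covariance of a tilt is the Hessian of the log-Laplace transform. Hence, for every $z$,
$$\|z\|_\Sigma^2\le\frac\tau\lambda\|z\|^2,\qquad \log\mathbb E_\mu e^{\langle z,u-\bar x\rangle}\le\frac\tau{2\lambda}\|z\|^2. \tag{6}$$

One-dimensional marginals of $\mu$ are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|X|>t)\le e^{1-t}$ [13, Lemmas 5.5 and 5.7]. The tail bound gives $\mathbb E|X|^j\le e\,j!$, so $\mathbb Ee^{tX}\le1+2et^2$ for $|t|\le1/2$. Consequently,
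$$\log\mathbb E_\mu e^{\langle y,u-\bar x\rangle}\le6\|y\|_\Sigma^2\qquad\text{if }\|y\|_\Sigma\le\tfrac12. \tag{7}$$
The density bound gives, for all $x$ and $y$,
$$\mu\big\{u:|\langle y,u-x\rangle|\ge\|y\|_\Sigma/4\big\}\ge\tfrac12. \tag{8}$$

Finally, for $r\ge1$, convexity gives $\{\Delta\le r\epsilon_J\}\subset x^*+r(B-x^*)$. Therefore
$$\operatorname{vol}\{\Delta\le r\epsilon_J\}\le r^d\operatorname{vol}B. \tag{9}$$

### Proof of Lemma 3

Condition on the past and write $g=g(x)$. For the analysis, we draw $Y$, $Y'$ and $\chi$ whether or not the algorithm uses them.

By (4), a cut changes $\Phi$ by exactly
$$\int\ell\,d\nu+\tau\log\mathbb E_\mu e^{-\ell/\tau}.$$
We view a tick as first raising $\tau$ to $\tau'=\tau_{k+1}$ with $U$ fixed, and then adding the quadratic. Let $\Theta$ be the change in $\Phi$ caused by the first operation. The second operation can only decrease the integral of $e^{-U/\tau'}$. Since $w=n$ on a flat verdict and the coin is fair,
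$$2\,\mathbb E[\Phi'-\Phi]\le\underbrace{\mathbb E\int\Big(\ell(u)+\frac{\alpha w}8\|u-x\|^2\Big)d\nu(u)}_{E_1}+\underbrace{\mathbb E\big[\tau\log\mathbb E_\mu e^{-\ell/\tau}\big]}_{E_2}+\underbrace{\mathbb E[\mathbf 1_{\rm flat}\Theta]}_{E_3}.$$

**Bound on $E_1$.** Fix $u\in B$, condition on $x$ and on the test, and put $\delta=x-u$. By Lemma 1 and (2), the bias vectors of $Y$ and $Y'$ have squared norm at most $dv/(Kw)=\alpha q/w$. The coordinates of $Y'$ are independent, so
$$\operatorname{Var}\big(\gamma w\langle Y',\delta\rangle\big)\le\gamma^2\rho vw\|\delta\|^2=\alpha qw\|\delta\|^2.$$
It follows that
$$\mathbb E\,\ell(u)\le-w\langle g,\delta\rangle+\gamma w|\langle g,\delta\rangle|+(2+\gamma)\sqrt{\alpha qw}\,\|\delta\|.$$
By (1),
$$a:=\langle g,\delta\rangle+\epsilon_J\ge\Delta(x)+\tfrac\alpha2\|\delta\|^2\ge0.$$
The first two terms are thus at most $-(1-\gamma)wa+(1+\gamma)w\epsilon_J$. We have $\gamma\le1/4$ and $w\epsilon_J\le n\epsilon_k=q$. Hence
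$$\mathbb E\,\ell(u)+\frac{\alpha w}8\|\delta\|^2\le-\frac34w\Delta(x)+\frac54q-\frac{\alpha w}4\|\delta\|^2+\frac94\sqrt{\alpha qw}\,\|\delta\|.$$
The last two terms sum to at most $81q/16$. Therefore
$$E_1\le-\tfrac34\,\mathbb E[w\Delta(x)]+7q. \tag{10}$$

**Bound on $E_2$.** By Lemma 1 and (2), both $\mathbb E[w^2\|Y-g\|^2]$ and $\mathbb E[w^2\|Y'-g\|^2]$ are at most $dvn=4q\lambda$. Together with Lemma 2(a), this gives
$$wY=y+z',\qquad \|y\|_\Sigma\le\theta,\qquad \mathbb E\|z'\|^2\le2(20+4)q\lambda=48q\lambda.$$
Let $H(u)\ge0$ be the absolute-value term of $\ell$. Then
$$\ell(u)=\langle wY,\bar x-x\rangle+\langle y,u-\bar x\rangle+\langle z',u-\bar x\rangle+H(u).$$
We apply Hölder's inequality with three equal exponents to the last three terms. For $y$ we use (7), which is valid because $3\theta/\tau=120\eta\le1/2$. For $z'$ we use (6). The result is
$$\tau\log\mathbb E_\mu e^{-\ell/\tau}\le\|wY\|_\Sigma\|x-\bar x\|_{\Sigma^{-1}}+\frac{18\theta^2}\tau+\frac{3\|z'\|^2}{2\lambda}+\frac\tau3\log\mathbb E_\mu e^{-3H/\tau}. \tag{11}$$
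We have
$$\big(\mathbb E\|wY\|_\Sigma^2\big)^{1/2}\le\theta+\sqrt{48q\tau}\le47\sqrt{q\tau},\qquad \mathbb E\|x-\bar x\|^2_{\Sigma^{-1}}=\zeta^2d=q/\tau.$$
By Cauchy–Schwarz, the first three terms of (11) have total expectation at most $(47+28800+72)q=28919q$.

The last term of (11) is never positive. Let $\mathcal E$ be the event that the verdict is steep and that $\Xi^2$ and $w^2\|Y'-g\|^2$ are both at most $100q\lambda$. Markov's inequality gives $\mathbb P(\mathcal E)\ge\frac34-\mathbb P(\text{flat})$. On $\mathcal E$, Lemma 2(b) and (6) give
$$\|wY'\|_\Sigma\ge\theta-20\sqrt{q\tau}=\theta/2.$$
If also $\chi=1$, then by (8) there is a set of $\mu$-measure at least $1/2$ on which
$$\frac{3H}\tau\ge t_0:=\frac{3\gamma\theta}{8\rho\tau}=\frac{15Aq}{\rho\tau}.$$
Here $t_0=15A^3d\Lambda^2/K\le1$. Thus $\mathbb E_\mu e^{-3H/\tau}\le(1+e^{-t_0})/2\le1-t_0/4$, and the last term of (11) is at most $-\tau t_0/12\le-Aq/\rho$. Since $\chi$ is independent of $\mathcal E$,
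$$E_2\le28919\,q-Aq\big(\tfrac34-\mathbb P(\text{flat})\big). \tag{12}$$

**Bound on $E_3$.** Put $V(\tau)=\int_{\mathcal X}e^{-(U-\min U)/\tau}$, so that
$$\Phi=\int U\,d\nu-\min U+\tau\log\frac{V(\tau)}{\operatorname{vol}B}.$$
Shrink $\mathcal X$ toward the minimizer of $U$ by the factor $\tau/\tau'\le1$. By convexity, this multiplies $U-\min U$ by at most the same factor. A change of variables then gives $V(\tau)\ge(\tau/\tau')^dV(\tau')$. Writing $V=V(\tau)$, we conclude that
$$\Theta\le(\tau'-\tau)\log\frac V{\operatorname{vol}B}+d\tau'\log\frac{\tau'}\tau. \tag{13}$$
Since $\tau'/\tau=(1+1/K)^{1-p}$,
$$0\le\tau'-\tau\le(1-p)\tau/K,\qquad \tau'\log(\tau'/\tau)\le2(1-p)\tau/K.$$

Define
$$r(x)=\max\{1,\Delta(x)/\epsilon_J\},\qquad W=\log\frac{\zeta^dV}{r(x)^d\operatorname{vol}B}.$$
The density of $\mu$ is at most $1/V$, so the density of $x$ is at most $1/(\zeta^dV)$. By (9), the set of points $x$ with $W>t$ has volume at most $e^{-t}\zeta^dV$. Hence $\mathbb P(W>t)\le e^{-t}$, and $\mathbb EW_+\le1$.

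Using $\log\max\{1,t\}\le t/e$ for $t\ge0$, we also have
$$\log r(x)\le\log\frac{\epsilon_k}{\epsilon_J}+\frac{\Delta(x)}{e\,\epsilon_k}\le\frac{J-k}K+\frac{n\Delta(x)}{e\,q}.$$
Substitute $\log(V/\operatorname{vol}B)\le W_++d\log(1/\zeta)+d\log r(x)$ into (13), and use $d\tau/K=q/\Lambda$. This yields
$$\Theta\le\frac{(1-p)q}\Lambda\Big(W_++2+\log\frac1\zeta+\frac{J-k}K+\frac{n\Delta(x)}{e\,q}\Big).$$
We have $\zeta^{-2}\le K\le2A^4d\Lambda^2$. By the definition of $\Lambda$, the ratio $(1-p)\log(1/\zeta)/\Lambda$ is therefore bounded by an absolute constant. Since $w=n$ on a flat verdict,
$$E_3\le q+\frac1e\,\mathbb E[w\Delta(x)]+c'q\Big(1+(1-p)\frac{J-k}K\Big)\mathbb P(\text{flat}) \tag{14}$$
for an absolute constant $c'$.

**Conclusion.** Add (10), (12) and (14). The lemma follows because $\frac34-\frac1e\ge\frac13$, $\;7+28919+1-\frac34A\le-1$, and $\mathbb P(\text{flat})=2\,\mathbb P(\text{tick})$. ∎

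### Proof of Lemma 4

Initially $0\le U\le\alpha N_0D^2/8\le N_0\epsilon_0/4=Kq_0/4$. Since $\Delta\le\epsilon_0$ on $\mathcal X$, inequality (9) gives
$$\log\frac{\operatorname{vol}\mathcal X}{\operatorname{vol}B}\le d\log\frac{\epsilon_0}{\epsilon_J}\le\frac{dJ}K.$$
The initial potential is thus at most $Kq_0/4+\tau_0dJ/K\le(K+J)q_0$.

Sum Lemma 3 over those of the first $t$ iterations that begin at a clock value below $J$. We use that $\Phi\ge0$ and that at most one tick occurs at each clock value. Letting $t\to\infty$, monotone convergence gives
$$\mathbb E\sum_{\text{iterations}}\big(w\Delta(x)+q\big)\lesssim(K+J)q_0+\sum_{k<J}q_k\Big(1+(1-p)\frac{J-k}K\Big). \tag{15}$$

If $p=1$, then $q_k=ds^2/(\alpha K)$ for all $k$, and both claims follow from (15).

If $p<1$, then $q_k\le2^{-(1-p)(J-k)/K}q_J$. The right side of (15) is therefore $\lesssim Kq_J=ds^2N_J^{1-p}/\alpha$, which proves the second claim.

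To count the iterations when $p<1$, apply this bound with $jK$ in place of $J$. This is allowed because the algorithm does not depend on $J$. For $(j-1)K\le k<jK$ we have $q_k\ge q_{jK}/e$, so the expected number of iterations begun in this range is $\lesssim K$. Summing over $j\le\lceil J/K\rceil$ proves the first claim. ∎

## Appendix B: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

The coordinates are handled consecutively, with independent randomness. This gives the claims on switches and independence. The run $Z(m)$ alone takes at least $3m$ rounds per coordinate.

By the choice of $\Gamma$,
$$\sum_{l=1}^{l^*}2^{-(l^*-l)(1-p)/2}\le\Gamma.$$
For $p<1$ this follows from $1-2^{-t/2}\ge t/4$ on $[0,1]$. For $p=1$ it follows from $M/m\le K$. Hence $\sum_l2^l\pi_l\le1$, and the expected number of rounds per coordinate is at most
$$3(m+1)+6\sum_l\pi_l(2^lm+1)\le9(m+1).$$

Put $C'=2\alpha C$. The means telescope to $\mathbb EY_i=\mathbb EZ(2^{l^*}m)$. By (3), the squared bias is at most $C'M^{-p}\le v/M$.

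Again by (3), the difference at level $l$ has second moment at most $6C'(2^lm)^{-p}$. Using independence and $2^{l^*}\le2M/m$,
$$\operatorname{Var}Y_i\le C'm^{-p}+6C'\Gamma m^{-p}2^{l^*(1-p)}\sum_{l=1}^{l^*}2^{-(l^*-l)(1-p)/2}\le\frac{13C'\Gamma^2M^{1-p}}m.$$
Adding the squared bias gives a mean squared error of at most $14C'\Gamma^2M^{1-p}/m\le v/m$. ∎

### Proof of Lemma 2

For the analysis, draw all $I$ batches, and set $\Xi=\max_jm_{j-1}\|Y^{(j)}-g\|$. By Lemma 1,
$$\mathbb E\,\Xi^2\le dv\sum_{j=1}^I\frac{m_{j-1}^2}{m_j}\le dvn\Big(2^{3/2}+\sum_{j\ge1}2^{-(3/2)^j/2}\Big)\le5dvn=20q\lambda.$$

(a) It suffices to find an index $j'$ with $w\le m_{j'-1}$ and $w\|Y^{(j')}\|_\Sigma\le\theta$, and then take $y=wY^{(j')}$. On a flat verdict, take $j'=1$. If the test stops at $j$ with $w=\theta/\|Y^{(j)}\|_\Sigma$, take $j'=j$. If it stops at $j<I$ with $w=m_j$, take the previous level $j'=j+1$, at which it did not stop.

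(b) If the test stops at $j$, then $w\|Y^{(j)}\|_\Sigma\ge\theta$ and $w\le m_{j-1}$. The triangle inequality and (6) give the claim.

(c) Level $I$ contributes at most $2$. Every other level that is drawn has $1<m_j\le w$, and consecutive sizes differ by a factor of at least $2^{3/4}$. These levels contribute at most $2w/(1-2^{-3/4})\le5w$. ∎

## Appendix C: Proofs of Lemma 5 and Theorem 2

### Proof of Lemma 5

We use the classical median of means. The routine queries $y=0$, where the gradient of $\varphi_a$ is $a$. It forms three independent sample means, each of $m=\lfloor n/3\rfloor$ observations, and takes their median $\hat a$. It outputs the projection of $-\hat a/\alpha$ onto $[-L/\alpha,L/\alpha]$.

For independent centered variables and $b\in[1,2]$, we have $\mathbb E|\sum X_j|^b\le2\sum\mathbb E|X_j|^b$ [15]. Each mean therefore errs by more than $t\sigma m^{-p/2}$ with probability at most $2t^{-b}$. The median does so only if two of the means do, which has probability at most $12t^{-2b}$. Since $2b>2$, integrating gives $\mathbb E(\hat a-a)^2\lesssim\sigma^2n^{-p}$. The optimization error is at most $(\hat a-a)^2/(2\alpha)$. ∎

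### Proof of Theorem 2

In each part we draw $a$ at random and bound the average performance.

**(a)** Put $\omega=d/(2T)$ and $r=\sigma\omega^{1-1/b}/(2\alpha)$. Both are at most $1$ for large $T$. Let the $a_i$ be independent and uniform on $\{\pm r\}$. A query of coordinate $i$ at $x$ returns $\alpha(x_i-Z)$, where $Z=a_i/\omega$ with probability $\omega$ and $Z=0$ otherwise. This observation is unbiased, and its noise has $L^b$ norm at most $2\alpha r\omega^{1/b-1}=\sigma$.

The expected number of nonzero values of $Z$ in $T$ rounds is $d/2$. Until one occurs in coordinate $i$, the sign of $a_i$ is conditionally uniform, and this coordinate costs at least $\alpha r^2/2$ per round in expectation. Hence
$$R(T)\ge T\cdot\frac d2\cdot\frac{\alpha r^2}2=\frac{Td\sigma^2\omega^p}{16\alpha}\ge\frac{\sigma^2}{32\alpha}d^{1+p}T^{1-p}.$$

**(b)** Let the $a_i$ be independent with density $\cos^2(\pi a_i/2)$ on $[-1,1]$. This prior has Fisher information $\pi^2$. Let $n_i$ be the expected number of queries of coordinate $i$ before round $t$. The score of the observations with respect to $a_i$ is a martingale sum, so their average Fisher information is $\alpha^2n_i/\sigma^2$.

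The van Trees inequality [16] bounds the mean squared error from below by the reciprocal of the sum of these two informations:
$$\mathbb E(x_{t,i}-a_i)^2\ge\frac1{\pi^2+\alpha^2n_i/\sigma^2}.$$
Since $\sum_in_i=t-1$, Jensen's inequality gives
$$\mathbb E\,\Delta(x_t)\ge\frac{d^2\sigma^2}{2\alpha}\cdot\frac1{t-1+\pi^2d\sigma^2/\alpha^2}.$$
Summing over $t\le T$ proves the claim.

**(c)** Let $a$ be uniform on $\mathcal X$. Querying coordinate $i$ is equivalent to reading the next term of an i.i.d. $\mathcal N(a_i,1)$ sequence.

Let $\hat a$ be any estimate based on the first $t$ terms of this sequence and on independent data. The mean of these terms is sufficient for $a_i$. Writing $\phi_t$ for the $\mathcal N(0,1/t)$ density, we get
$$\mathbb P(|\hat a-a_i|\le r)\le r\int\max_{|a'|\le1}\phi_t(z-a')\,dz=r\big(1+\sqrt{2t/\pi}\big)\le2r\sqrt t. \tag{16}$$

Take $r=1/(16\sqrt t)$, and consider the window of rounds $(t,Mt]$ for an integer $M\ge2$. Let $\hat x$ be the average point played in the window. If the window contains no switch, then some $i\in\{1,2\}$ is not queried in it. On that event, $\hat x_i$ agrees with an estimate of the kind in (16), obtained by simulating the algorithm and aborting if it requests term $t+1$ of sequence $i$.

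A union bound over $i\in\{1,2\}$ gives
$$\mathbb P(\|\hat x-a\|>r)\ge\tfrac34-\mathbb P(\text{a switch occurs in the window}).$$
When $\|\hat x-a\|>r$, convexity shows that the excess loss in the window is at least $(M-1)tr^2/2=(M-1)/512$. Summing over the disjoint windows with $t=1,M,M^2,\dots$ gives, on average over $a$,
$$R(T)\ge\frac{M-1}{512}\Big(\frac34\lfloor\log_MT\rfloor-S(T)\Big).$$
Suppose $R(T)\le c_0\log T$ for all $a$, and choose $M$ with $M-1\ge2048\,c_0\log M$. Then the average of $S(T)$ is at least $\frac12\log_MT-1$. ∎
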